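\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\F}{\mathop{\mathbf{F}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}}\nolimits}
\newcommand{\hyltl}{\mathrm{HyperLTL}}
\newcommand{\hyqptl}{\mathrm{HyperQPTL}}
\newcommand{\hqp}{\mathrm{HyperQPTL^+}}
\newcommand{\sohyltl}{\mathrm{Hyper^2LTL}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\traces}{\mathrm{Tr}}
\newcommand{\class}{\mathcal{L}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\dec}{\mathit{dec}}

\title{The Complexity of HyperQPTL$^+$ with Few Trace Quantifiers}
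\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
HyperQPTL$^+$ extends HyperLTL by non-uniform quantification over propositions. Regaud and Zimmermann proved that it is as expressive as second-order HyperLTL and that its satisfiability, finite-state satisfiability, and model-checking problems are equivalent to truth in third-order arithmetic.

We determine how many trace quantifiers these results require when propositional quantification is unrestricted. Three suffice: every sentence is equivalent to one with trace prefix $\forall\forall\exists$. With two, the alternation hierarchy of the propositional quantifiers collapses, and the three problems are $\Pi^2_1$-complete for the trace prefixes $\forall\exists$ and $\exists\exists$ and $\Sigma^2_1$-complete for $\exists\forall$ and $\forall\forall$. More generally, the trace prefixes yield exactly seven levels of expressiveness, each of which we characterize. Finally, the two set variables used in the translation into second-order HyperLTL cannot be reduced to one.
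\end{abstract}

\section{Introduction}
\label{sec:intro}

A hyperproperty~\cite{CS10} is a requirement on the set of all executions of a system, noninterference being a typical example. The logic $\hyltl$~\cite{CFKMRS14} specifies such requirements by quantifying over traces. Its extensions additionally quantify over propositions ($\hyqptl$~\cite{Rabe16} and $\hqp$~\cite{FHHT20}) or over sets of traces ($\sohyltl$~\cite{BFFM23}). Three decision problems are commonly used to compare these logics:
\begin{itemize}
\item Satisfiability asks whether a sentence holds in some nonempty set of traces.
\item Finite-state satisfiability asks whether it holds in some finite transition system.
\item Model-checking asks whether it holds in a given finite transition system.
\end{itemize}

In $\hqp$, a propositional quantifier relabels every trace individually and may create several differently labeled copies of it. Regaud and Zimmermann~\cite{RZ24} showed that this amounts to quantification over arbitrary sets of traces: $\hqp$ and $\sohyltl$ can be translated into each other. Using the work of Frenkel and Zimmermann on $\sohyltl$~\cite{FZ25}, they concluded that all three problems for $\hqp$ are equivalent to truth in third-order arithmetic. They also observed that two set variables suffice for $\sohyltl$.

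Both translations spend new trace quantifiers on every set quantifier or propositional quantifier they simulate. However, specifications typically relate only two or three traces, and fragments of hyperlogics are traditionally defined by their trace quantifiers~\cite{FH16,CFHH19}. So, let the \emph{trace prefix} of a sentence be the word over $\set{\exists,\forall}$ formed by its trace quantifiers. The number and the positions of the propositional quantifiers remain unrestricted. How short can the trace prefix be if the results of~\cite{RZ24} are to survive?

We answer this question for every trace prefix (Section~\ref{sec:hqp}). Table~\ref{tab:results} lists the results. A prefix has the full expressiveness and the full complexity of $\hqp$ if and only if both $\exists$ and $\forall$ occur after its first letter. In particular, the lower bounds of~\cite{RZ24} hold with three trace quantifiers and fail with two.

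\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Trace prefix & Definable hyperproperties & All three problems\\
\midrule
$\forall$ & ``$T\subseteq L$'' for $\omega$-regular $L$ & decidable\\
$\exists$ & ``$T\cap L\neq\emptyset$'' for $\omega$-regular $L$ & decidable\\
$\forall\forall^+$ & downward closed and $\Sigma^2_1$ & $\Sigma^2_1$-complete\\
$\exists\exists^+$ & upward closed and $\Pi^2_1$ & $\Pi^2_1$-complete\\
$\forall\exists^+$ & ``$T\subseteq\Gamma(T)$'' for a monotone $\Pi^2_1$ operator $\Gamma$ & $\Pi^2_1$-complete\\
$\exists\forall^+$ & ``$T\not\subseteq\Gamma(T)$'' for a monotone $\Pi^2_1$ operator $\Gamma$ & $\Sigma^2_1$-complete\\
all others & definable in third-order arithmetic & third-order arithmetic\\
\bottomrule
\end{tabular}
\caption{$\hqp$ by trace prefix, with unrestricted propositional quantification.}
\label{tab:results}
\end{table}

The least expected entry is the one for $\forall\exists^+$. Such a sentence may begin with any number of alternating propositional quantifiers, each of which is a third-order quantifier, and its models need not be closed under subsets or supersets. Nevertheless, it is equivalent to a sentence with only four blocks of propositional quantifiers, and it stays on the first level of the third-order hierarchy. The reason is that an existential propositional quantifier computes a greatest fixed point in this fragment, and $\Pi^2_1$ is closed under such fixed points. Even the quantifier ``there is a model'' is absorbed in this way, so satisfiability is complete for a \emph{universal} class. With a third trace quantifier, in contrast, $n\ge 2$ blocks of propositional quantifiers capture the $n$-th level of the hierarchy.

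In Section~\ref{sec:so}, we show that the translation into $\sohyltl$ admits no such improvement. That logic loses expressiveness under every bound on the number of trace quantifiers, and also when only one set variable may be quantified.

Previous work on fragments of $\sohyltl$ restricts the range of the set quantifiers~\cite{FZ25,RZ25} or the shape of the system~\cite{FFR26}. Closest to our setting, Virtema et al.~\cite{VHFKY21} embed temporal team logics into prefix fragments of a variant of $\hqp$ that has both uniform and non-uniform quantifiers. Those fragments have a single non-uniform quantifier. We use the logic of~\cite{FHHT20,RZ24}, which has only non-uniform ones. L\"uck~\cite{Lueck20} obtained equivalence with third-order arithmetic for LTL with team semantics and Boolean negation.

Several of our tools come from team semantics. The existential propositional quantifier is the lax existential quantifier of that area. Lemmas~\ref{lem:table} and~\ref{lem:sigma} adapt the translations of existential second-order logic into dependence logic~\cite{Vaananen07,KV09} and into inclusion-exclusion logic~\cite{Galliani12}. Team logic with Boolean negation is known to reach full second-order logic~\cite{KN11}. Conditions of the form $T\subseteq\Gamma(T)$, their name ``myopic'', and their connection to greatest fixed points are taken from Galliani and Hella~\cite{GH13} and Hoelzel and Wilke~\cite{HW19}. However, the universal propositional quantifier of $\hqp$ ranges over \emph{all} relabelings, whereas the universal quantifier of inclusion logic only forms the largest one. The collapse rests on showing that one class of myopic conditions is closed under both quantifiers of $\hqp$.

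\section{Preliminaries}
\label{sec:prels}

For a finite set $P$ of propositions, $\TT_P=(2^P)^\omega$ is the set of traces over $P$. For $t\in\TT_P$ and $p\in P$, let $t[p]=\set{i\in\nats\mid p\in t(i)}$, and define $t[\bar p]$ componentwise for tuples $\bar p$. If $\bar p$ lists $P$, we identify $t$ with $t[\bar p]$. Thus, a set of traces over $P$ is a $|P|$-ary relation on $2^\nats$. We write $t|_{P'}$ and $T|_{P'}$ for the projections of a trace $t$ and of a set $T$ of traces to $P'\subseteq P$. The join of $T_0\subseteq\TT_{P_0}$ and $T_1\subseteq\TT_{P_1}$ is
\[
T_0\bowtie T_1=\set{t\in\TT_{P_0\cup P_1}\mid t|_{P_0}\in T_0\text{ and }t|_{P_1}\in T_1}.
\]
If $T_0|_{P_0\cap P_1}\subseteq T_1|_{P_0\cap P_1}$, then $(T_0\bowtie T_1)|_{P_0}=T_0$, and symmetrically for $T_1$.

A \emph{hyperproperty} over $P\neq\emptyset$ is a set of nonempty subsets of $\TT_P$. Complements and downward closure are taken within the nonempty sets. A transition system $\tsys$ is a finite directed graph without dead ends that has at least one initial vertex and whose vertices are labeled by sets of propositions. The labelings of its infinite paths from initial vertices form the nonempty $\omega$-regular set $\traces(\tsys)$.

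Third-order arithmetic quantifies over natural numbers (type~0), sets of natural numbers (type~1), and sets of such sets (type~2). We call a formula \emph{analytical} if it has no type~2 quantifier. It may have free variables of all types. For $n\ge1$, a $\Sigma^2_n$ formula consists of $n$ alternating blocks of type~2 quantifiers, the first one existential, followed by an analytical formula. The $\Pi^2_n$ formulas are defined dually. We use the same names for the relations these formulas define without parameters. Via a pairing function, traces and sequences of traces are type~1 objects, while sets of traces and relations on traces are type~2 objects. Hence, the terminology applies to hyperproperties.

We work in ZFC and use the following standard facts, where $n\ge 1$. Completeness and equivalence of problems refer to computable many-one reductions.
\begin{description}
\item[(A1)] $\Sigma^2_n$ and $\Pi^2_n$ are effectively closed under conjunction, disjunction, existential and universal quantification of types~0 and~1, and substitution of analytically defined sets for type~2 variables. Each block can be contracted to one quantifier. Consequently, every formula of third-order arithmetic can be turned into a $\Sigma^2_m$ formula for some $m$.
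\item[(A2)] The set of true $\Sigma^2_n$ sentences is $\Sigma^2_n$-complete, and likewise for $\Pi^2_n$. Some $\Sigma^2_{n+1}$ subset of $\nats$ is neither $\Sigma^2_n$ nor $\Pi^2_n$.
\end{description}
The main point in (A1) is that, by the axiom of choice, $\forall Y\,\exists\mathcal Y\,\theta(Y,\mathcal Y)$ is equivalent to $\exists\mathcal Y\,\forall Y\,\theta(Y,\set{Z\mid\langle Y,Z\rangle\in\mathcal Y})$. For (A2), one quantifies over the unique satisfaction relation for analytical formulas, which is a type~2 object, and then diagonalizes.

Finally, a \emph{monotone $\Pi^2_1$ operator} is a map $\Gamma\colon 2^{\TT_P}\to2^{\TT_P}$ such that $T\subseteq U$ implies $\Gamma(T)\subseteq\Gamma(U)$ and such that the relation ``$t\in\Gamma(T)$'' is $\Pi^2_1$. We call a hyperproperty \emph{myopic} if it has the form $\set{T\neq\emptyset\mid T\subseteq\Gamma(T)}$ for such an operator. Myopic hyperproperties are $\Pi^2_1$ by (A1), and they are closed under unions by monotonicity.

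\section{HyperQPTL\boldmath$^+$}
\label{sec:hqp}

After recalling the logic, we construct sentences with short trace prefixes. Then, we prove matching upper bounds and derive the classification.

\subsection{Syntax and Semantics}

The formulas of $\hqp$~\cite{FHHT20,RZ24} over a finite set $\ap$ of propositions are
\begin{align*}
\phi&::=\exists\pi.\ \phi\mid\forall\pi.\ \phi\mid\exists q.\ \phi\mid\forall q.\ \phi\mid\psi\\
\psi&::=p_\pi\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\F\psi
\end{align*}
with $p,q\in\ap$ and trace variables $\pi$. We use the other Boolean connectives and $\G\psi=\neg\F\neg\psi$ as abbreviations. For tuples $\bar a,\bar b$ of propositions of equal length, $\bar a_\pi=\bar b_{\pi'}$ abbreviates $\bigwedge_i\G((a_i)_\pi\leftrightarrow(b_i)_{\pi'})$.

For $Q\subseteq\ap$, a set $T'\subseteq\TT_\ap$ is a \emph{$Q$-variant} of $T\subseteq\TT_\ap$ if $T'|_{\ap\setminus Q}=T|_{\ap\setminus Q}$. Variants of nonempty sets are nonempty. Let $\Pi$ map trace variables to traces. For quantifier-free $\psi$, we have $T,\Pi\models\psi$ if $\psi$ holds at position~$0$ in the sense of LTL, where $p_\pi$ holds at position $i$ if $p\in\Pi(\pi)(i)$. This does not depend on $T$. Furthermore,
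\begin{itemize}
\item $T,\Pi\models\exists\pi.\ \phi$ if $T,\Pi[\pi\mapsto t]\models\phi$ for some $t\in T$, and
\item $T,\Pi\models\exists q.\ \phi$ if $T',\Pi\models\phi$ for some $\set q$-variant $T'$ of $T$.
\end{itemize}
For the universal quantifiers, replace ``some'' by ``every''. Note that propositional quantifiers leave $\Pi$ unchanged. A sentence is a formula without free trace variables. A nonempty $T$ is a model of a sentence $\phi$, written $T\models\phi$, if it satisfies $\phi$ with the empty assignment. We write $\tsys\models\phi$ for $\traces(\tsys)\models\phi$.

We use four simple observations throughout.
\begin{itemize}
\item \emph{Blocks.} A block of like quantifiers for the propositions in $Q$ ranges over the $Q$-variants. Indeed, let $Q$ and $Q'$ be disjoint and let $T''$ be a $(Q\cup Q')$-variant of $T$. Then $T|_{\ap\setminus Q}\bowtie T''|_{\ap\setminus Q'}$ is a $Q$-variant of $T$ that has $T''$ as a $Q'$-variant.
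\item \emph{Locality.} If $\phi$ is a sentence over $\ap\subseteq\ap'$ and $T\subseteq\TT_{\ap'}$, then $T\models\phi$ if and only if $T|_\ap\models\phi$. This follows by induction, as the $\ap$-projections of the $\set q$-variants of $T$ are exactly the $\set q$-variants $U$ of $T|_\ap$ (lift $U$ to $U\bowtie T|_{\ap'\setminus\set q}$). So, we may add fresh propositions to $\ap$ at will.
\item \emph{Duality.} Flipping all quantifiers and negating the quantifier-free part negates a sentence.
\item \emph{Padding.} Inserting a quantifier for an unused trace variable does not change the models.
\end{itemize}

A sentence $\phi$ over $\ap\supseteq P$ \emph{defines} the hyperproperty $H$ over $P$ if, for all nonempty $T\subseteq\TT_\ap$, we have $T\models\phi$ if and only if $T|_P\in H$. For $w\in\set{\exists,\forall}^+$, let $\class(w)$ be the class of hyperproperties defined by sentences with trace prefix $w$. By padding, $\class(w)\subseteq\class(w')$ whenever $w$ is a subsequence of $w'$. In the decision problems, $\ap$ is part of the input. All constructions below are effective, with hyperproperties and operators given by formulas of arithmetic.

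\subsection{Sentences with Few Trace Quantifiers}

Our first step is to represent the witnesses of a $\Sigma^2_1$ statement by a set of traces whose correctness can be checked by comparing two traces at a time. Intuitively, each trace is a row of a table that lists arguments and values of Skolem functions.

Let $\bar x$ and $\bar y$ be disjoint tuples of propositions, and let $\alpha(\pi,\pi')$ be a quantifier-free formula over them. An \emph{$\alpha$-table} is a set $W\subseteq\TT_{\bar x\cup\bar y}$ such that $W|_{\bar x}=\TT_{\bar x}$ and every pair in $W\times W$ satisfies $\alpha$. Given a tuple $\bar z$ of $|P|$ distinct propositions from $\bar x$ and a proposition $m$ from $\bar y$, we say that $W$ \emph{represents} $S\subseteq\TT_P$ if
\[
m\in t(0)\iff t[\bar z]\in S\qquad\text{for all }t\in W.
\]

\begin{lemma}
\label{lem:table}
For every $\Sigma^2_1$ hyperproperty $H$ over $P$, there are $\bar x,\bar y,\bar z,m,\alpha$ as above, using only fresh propositions, such that every $\alpha$-table represents a member of $H$ and every member of $H$ is represented by an $\alpha$-table.
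\end{lemma}

\begin{proof}
Consider the structure $\mathfrak P=(2^\nats,\subseteq,\Succ,\Zero)$, where $\Succ(A,B)$ means $B=\set{i+1\mid i\in A}$ and $\Zero(A)$ means $0\in A$. Equality is mutual inclusion. We translate the $\Sigma^2_1$ formula for ``$S\in H$'' into a first-order sentence over $\mathfrak P$ with additional function symbols.
\begin{itemize}
\item Numbers become singletons, which are definable from $\subseteq$. Membership of a number in a set becomes inclusion.
\item Addition and multiplication become binary function symbols. We add their recursion equations, written with $\Zero$ and $\Succ$. These force the correct values on singletons. The order is definable from addition.
\item For each existentially quantified type~2 variable $\mathcal Y$, we replace $Y\in\mathcal Y$ by $\Zero(f_{\mathcal Y}(Y))$ with a new unary symbol $f_{\mathcal Y}$.
\item Membership of a trace $\bar A\in(2^\nats)^{|P|}$ in $S$ becomes $\Zero(f_0(\bar A))$ with a new $|P|$-ary symbol $f_0$.
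\end{itemize}
After Skolemization, we have a sentence $\forall\bar x.\ \chi$ with quantifier-free $\chi$ and function symbols $f_0,\ldots,f_\ell$ such that
\begin{equation}
\label{eq:skolem}
H=\big\{\set{\bar A\mid 0\in f_0(\bar A)}\ \big|\ (\mathfrak P,f_0,\ldots,f_\ell)\models\forall\bar x.\ \chi\big\}.
\end{equation}
We may assume that function symbols are applied only to variables. To achieve this, repeatedly pick a term $f(\bar v)$, with variables $\bar v$, that occurs as an argument of a function symbol. Then replace $\chi$ by $u=f(\bar v)\rightarrow\chi'$, where $u$ is a new universally quantified variable and $\chi'$ is $\chi$ with $u$ in place of $f(\bar v)$. Finally, add $|P|$ new variables $\bar z$ to $\bar x$.

Let $\tau_0=f_0(\bar z)$, let $\tau_1,\ldots,\tau_r$ be the function terms in $\chi$, and write $\tau_i=f_{j_i}(\bar v_i)$. We regard the variables $\bar x$ as propositions, introduce propositions $\bar y=(y_0,\ldots,y_r)$, and let $m=y_0$. Obtain $\widehat\chi(\pi)$ from $\chi$ by replacing each $\tau_i$ by $y_i$ and then translating the atoms:
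\[
a\subseteq b\ \mapsto\ \G(a_\pi\rightarrow b_\pi),\qquad
\Succ(a,b)\ \mapsto\ \neg b_\pi\wedge\G(a_\pi\leftrightarrow\X b_\pi),\qquad
\Zero(a)\ \mapsto\ a_\pi.
\]
Now, define
\[
\alpha(\pi,\pi')=\widehat\chi(\pi)\wedge\bigwedge_{i,i'\colon j_i=j_{i'}}\Big((\bar v_i)_\pi=(\bar v_{i'})_{\pi'}\rightarrow(y_i)_\pi=(y_{i'})_{\pi'}\Big),
\]
where the premise is true for nullary symbols.

Let $S\in H$ be witnessed in~\eqref{eq:skolem} by $f_0,\ldots,f_\ell$. Then the traces $t$ satisfying $t[y_i]=f_{j_i}(t[\bar v_i])$ for all $i$ form an $\alpha$-table that represents $S$.

Conversely, let $W$ be an $\alpha$-table. By the second conjunct of $\alpha$, for each $j$, the pairs $(t[\bar v_i],t[y_i])$ with $t\in W$ and $j_i=j$ form the graph of a partial function. Extend it arbitrarily to a total function $f_j$. Every valuation of $\bar x$ occurs in some $t\in W$. Under this valuation, each $\tau_i$ evaluates to $t[y_i]$, so $\chi$ holds because $t$ satisfies $\widehat\chi$. Hence, $S=\set{\bar A\mid0\in f_0(\bar A)}$ is in $H$ by~\eqref{eq:skolem}. As $t[m]=f_0(t[\bar z])$ for all $t\in W$, the table represents $S$.
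\end{proof}

Next, we compare the set represented by a table with the model. One inclusion can reuse the two trace quantifiers that check the table. The other one costs a third quantifier.

\begin{lemma}
\label{lem:sigma}
Let $H$ be a $\Sigma^2_1$ hyperproperty.
\begin{enumerate}
\item If $H$ is downward closed, then it is defined by a sentence $\forall\bar x.\ \exists\bar y.\ \forall\pi.\ \forall\pi'.\ \psi$ with quantifier-free $\psi$.
\item In any case, $H$ is defined by a sentence $\forall\bar x.\ \exists\bar y.\ \forall\pi.\ \forall\pi'.\ \exists\pi''.\ \psi'$ with quantifier-free $\psi'$, and also by the sentence obtained from it by swapping the last two quantifiers.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar p$ list the propositions $P$ of $H$, apply Lemma~\ref{lem:table}, and define
\[
\psi=\alpha(\pi,\pi')\wedge(\bar z_\pi=\bar p_{\pi'}\rightarrow m_\pi)
\qquad\text{and}\qquad
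\psi'=\psi\wedge(m_\pi\rightarrow\bar z_\pi=\bar p_{\pi''}).
\]
No conjunct contains both $\pi'$ and $\pi''$, so their quantifiers can be swapped. We show that the first sentence holds in $T$ if and only if $T|_P\subseteq S$ for some $S\in H$, and that the second one holds if and only if $T|_P=S$ for some $S\in H$.

Assume that $T$ satisfies one of the sentences. Let $T_1=T|_{\ap\setminus\bar x}\bowtie\TT_{\bar x}$, which is an $\bar x$-variant of $T$, and let $T_2$ be a $\bar y$-variant of $T_1$ that satisfies the remainder of the sentence. Then $T_2|_P=T|_P$, and $T_2|_{\bar x\cup\bar y}$ is an $\alpha$-table. So, it represents some $S\in H$. Given $s\in\TT_P$, choose $t\in T_2$ with $t[\bar z]=s$ and assign it to $\pi$. If $s\in T|_P$, we can assign a trace with $P$-projection $s$ to $\pi'$. Then $\psi$ yields $m\in t(0)$, i.e., $s\in S$. Thus, $T|_P\subseteq S$. For the second sentence, $s\in S$ implies $m\in t(0)$, and the witness for $\pi''$ shows $s\in T|_P$. Thus, $T|_P=S$.

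Conversely, let $T|_P\subseteq S\in H$, and let $W$ be an $\alpha$-table representing $S$. Given any $\bar x$-variant $T_1$ of $T$, let $T_2=T_1|_{\ap\setminus\bar y}\bowtie W$. This is a $\bar y$-variant of $T_1$, because $W|_{\bar x}=\TT_{\bar x}$. All pairs of traces from $T_2$ satisfy $\alpha$. They satisfy the second conjunct of $\psi$ due to $T_2|_P=T|_P\subseteq S$. If $T|_P=S$, then every $t\in T_2$ with $m\in t(0)$ satisfies $t[\bar z]\in T_2|_P$, which provides the witness for $\pi''$.
\end{proof}

Further third-order quantifiers now come without any additional trace quantifiers.

\begin{theorem}
\label{thm:levels}
Let $w\in\set{\forall\forall\exists,\forall\exists\forall}$ and $n\ge2$. Consider the sentences whose quantifiers are $n$ alternating blocks of propositional quantifiers, the last one existential, followed by trace quantifiers of shape $w$. They define exactly the $\Pi^2_n$ hyperproperties if $n$ is even, and exactly the $\Sigma^2_n$ hyperproperties if $n$ is odd.

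For $w\in\set{\exists\exists\forall,\exists\forall\exists}$, the same holds with a universal last block and with $\Sigma^2_n$ and $\Pi^2_n$ exchanged.
\end{theorem}

\begin{proof}
By duality, we only need to prove the first claim. Writing down the semantics turns each block into one type~2 quantifier with an analytical guard, and the rest of the sentence into an analytical formula. This gives the upper bound.

For the converse, let $H$ over $P$ be given by $\mathsf Q_1\mathcal Y_1\cdots\mathsf Q_{n-1}\mathcal Y_{n-1}.\ \theta(S,\mathcal Y_1,\ldots,\mathcal Y_{n-1})$, where the quantifiers alternate, $\mathsf Q_{n-1}=\forall$, and $\theta$ is $\Sigma^2_1$. For $\mathcal Z\subseteq2^\nats$, let
\[
\dec(\mathcal Z)=\big\{Y\subseteq\nats\ \big|\ \set0\cup\set{i+1\mid i\in Y}\in\mathcal Z\big\}.
\]
Every subset of $2^\nats$ has the form $\dec(\mathcal Z)$ with nonempty $\mathcal Z$, since adding $\emptyset$ to $\mathcal Z$ does not change $\dec(\mathcal Z)$. Take fresh propositions $q_1,\ldots,q_{n-1}$, and let $H'$ contain the nonempty $U\subseteq\TT_{P\cup\set{q_1,\ldots,q_{n-1}}}$ with
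\[
\theta\big(U|_P,\dec(U|_{\set{q_1}}),\ldots,\dec(U|_{\set{q_{n-1}}})\big).
\]
By (A1), $H'$ is $\Sigma^2_1$. Let $\phi'$ be the sentence with trace prefix $w$ that Lemma~\ref{lem:sigma} provides for it.

A quantifier for $q_i$ can produce every nonempty $\set{q_i}$-projection, by a join. It changes neither the $P$-projection nor the $\set{q_j}$-projection for $j\neq i$. Therefore, $\mathsf Q_1q_1\cdots\mathsf Q_{n-1}q_{n-1}.\ \phi'$ defines $H$. This sentence has $n$ blocks, as $\forall q_{n-1}$ merges with the first block of $\phi'$.
\end{proof}

Our last construction concerns the prefix $\forall\exists$.

\begin{lemma}
\label{lem:myopic-lb}
Every myopic hyperproperty is defined by a sentence $\forall c.\ \exists\bar x.\ \forall\bar y.\ \exists e.\ \forall\pi.\ \exists\pi'.\ \psi$ with quantifier-free $\psi$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a monotone $\Pi^2_1$ operator over $P$ and let $c$ be fresh. Call a trace $t$ \emph{challenged} if $c\in t(0)$. Let $K$ contain the sets $U\subseteq\TT_{P\cup\set c}$ that have a challenged trace $t$ with $t|_P\in\Gamma(U|_P)$. This hyperproperty is upward closed, and it is $\Pi^2_1$ by (A1). Applying Lemma~\ref{lem:sigma}(1) to its complement and dualizing, we obtain a sentence $\exists\bar x.\ \forall\bar y.\ \exists\pi.\ \exists\pi'.\ \beta$ that defines $K$. With another fresh proposition $e$, let
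\[
\psi=\big(e_\pi\wedge\beta\big)\vee\big(\neg e_\pi\wedge(e_{\pi'}\vee\neg c_\pi)\big).
\]

We claim that a nonempty set satisfies $\exists e.\ \forall\pi.\ \exists\pi'.\ \psi$ if and only if it satisfies $\exists\pi.\ \exists\pi'.\ \beta$ or has no challenged trace. If $(t,t')$ satisfies $\beta$, let $e$ hold at position~$0$ of $t$ and nowhere else. Then $t'$ is a witness for $t$, and $t$ is a witness for all other traces. If no trace is challenged, let $e$ be false everywhere. Conversely, consider an $\set e$-variant satisfying $\forall\pi.\ \exists\pi'.\ \psi$. If $e$ holds initially on one of its traces, then this trace and its witness satisfy $\beta$. Otherwise, $\psi$ reduces to $\neg c_\pi$, so no trace is challenged. This proves the claim.

The quantifiers for $\bar x$ and $\bar y$ do not affect whether a challenged trace exists. So, our sentence holds in $T$ if and only if every $\set c$-variant $T_1$ of $T$ with a challenged trace satisfies $T_1|_{P\cup\set c}\in K$. This is the case if $T|_P\subseteq\Gamma(T|_P)$. If there is an $s\in T|_P\setminus\Gamma(T|_P)$, then it fails for a variant that challenges exactly the traces with $P$-projection $s$.
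\end{proof}

\subsection{The Collapse of Propositional Alternation}

We now prove that these constructions exhaust the prefixes $\exists\exists^+$ and $\forall\exists^+$. In this subsection, we apply the semantic clauses to the empty set as well. For traces over $\ap$, write $t\sim_qt'$ if $t|_{\ap\setminus\set q}=t'|_{\ap\setminus\set q}$, and let
\[
C_q(T)=\set{t'\in\TT_\ap\mid t'\sim_qt\text{ for some }t\in T}.
\]
Then $T'$ is a $\set q$-variant of $T$ if and only if $T'\subseteq C_q(T)$ and $T\subseteq C_q(T')$. In particular, $C_q(T)$ is the largest $\set q$-variant of $T$. Also,
\begin{equation}
\label{eq:cut}
\text{if }T\subseteq C_q(T')\text{, then }T'\cap C_q(T)\text{ is a $\set q$-variant of }T.
\end{equation}

\begin{lemma}
\label{lem:upward}
Let $\phi$ be a formula without universal trace quantifiers, possibly with free trace variables. Then the relation $T,\Pi\models\phi$ is $\Pi^2_1$ and is preserved when $T$ is enlarged.
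\end{lemma}

\begin{proof}
We proceed by induction. For quantifier-free formulas, the relation is analytical and independent of $T$. For $\exists\pi.\ \phi'$, both claims follow from the induction hypothesis and (A1).

By the induction hypothesis, $T,\Pi\models\exists q.\ \phi'$ is equivalent to $C_q(T),\Pi\models\phi'$. As $C_q$ is monotone and analytical, both claims follow.

The relation $T,\Pi\models\forall q.\ \phi'$ is $\Pi^2_1$, as we only add a universal type~2 quantifier with an analytical guard. Assume that it holds, let $T\subseteq U$, and let $U'$ be a $\set q$-variant of $U$. By~\eqref{eq:cut}, $U'\cap C_q(T)$ is a $\set q$-variant of $T$, so it satisfies $\phi'$ with $\Pi$. Hence, so does its superset $U'$.
\end{proof}

After a universal trace quantifier has been added, the largest variant is no longer the best choice for an existential propositional quantifier. Instead, one has to start from it and discard unsuitable traces, possibly for transfinitely many rounds. For a monotone operator $\Gamma$, let
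\[
\nu_\Gamma(U)=\bigcup\set{S\subseteq U\mid S\subseteq\Gamma(S)}.
\]
By monotonicity, $\nu_\Gamma(U)\subseteq\Gamma(\nu_\Gamma(U))$. The next lemma is proved by guessing the order in which traces are discarded. This is a classical device in the theory of inductive definitions (see~\cite{Moschovakis74}, and~\cite{Cenzer76} for inductions over the continuum). We give the argument in the form we need.

\begin{lemma}
\label{lem:gfp}
If $\Gamma$ is a monotone $\Pi^2_1$ operator, then so is $\nu_\Gamma$.
\end{lemma}

\begin{proof}
Monotonicity is clear. We claim that a trace $t\in U$ lies outside of $\nu_\Gamma(U)$ if and only if there are a set $D\subseteq U$ containing $t$ and a well-founded relation $\prec$ on $D$ such that
\begin{equation}
\label{eq:cert}
s\notin\Gamma\big(U\setminus\set{r\in D\mid r\prec s}\big)\qquad\text{for all }s\in D.
\end{equation}

Assume that $D$ and $\prec$ exist, and let $S\subseteq U$ satisfy $S\subseteq\Gamma(S)$. If $S\cap D$ is nonempty, it has a $\prec$-minimal element $s$. Then $S\subseteq U\setminus\set{r\in D\mid r\prec s}$, so $s\in\Gamma(S)$ and monotonicity contradict~\eqref{eq:cert}. Thus, $t\notin S$. As $S$ was arbitrary, $t\notin\nu_\Gamma(U)$.

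Conversely, let $t\in U\setminus\nu_\Gamma(U)$. Define $U_0=U$ and $U_{\xi+1}=U_\xi\cap\Gamma(U_\xi)$, and take intersections at limit ordinals. The sequence stabilizes at a set $U_\infty\subseteq\Gamma(U_\infty)$. Hence, $U_\infty\subseteq\nu_\Gamma(U)$, and $t$ belongs to $D=U\setminus U_\infty$. The rank of $s\in D$ is the unique $\xi$ with $s\in U_\xi\setminus U_{\xi+1}$. Let $r\prec s$ if $r$ has a smaller rank than $s$. If $s$ has rank $\xi$, then $U\setminus\set{r\in D\mid r\prec s}=U_\xi$ and $s\notin\Gamma(U_\xi)$. This proves the claim.

Now, $D$ and $\prec$ are type~2 objects. Well-foundedness of $\prec$ is analytical, since an infinite descending sequence of traces is a type~1 object. Condition~\eqref{eq:cert} is $\Sigma^2_1$ by (A1). Traces outside of $U$ are never in $\nu_\Gamma(U)$. Altogether, ``$t\notin\nu_\Gamma(U)$'' is $\Sigma^2_1$.
\end{proof}

The analogous statement one type lower is false. The nodes on infinite branches of a computable tree form the greatest fixed point of an arithmetical operator, but this set need not be $\Pi^1_1$.

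We are ready to prove the collapse.

\begin{lemma}
\label{lem:collapse}
The models of a sentence with trace prefix in $\forall\exists^*$ form a myopic hyperproperty over $\ap$.
\end{lemma}

\begin{proof}
We use induction on the number of propositional quantifiers in front of the universal trace quantifier. If there are none, the sentence is $\forall\pi.\ \phi$, where $\phi$ has no universal trace quantifier. By Lemma~\ref{lem:upward}, the operator $\Gamma(T)=\set{t\in\TT_\ap\mid T,[\pi\mapsto t]\models\phi}$ is as required.

For the induction step, let the models of $\phi$ be the nonempty $T$ with $T\subseteq\Gamma(T)$, where $\Gamma$ is a monotone $\Pi^2_1$ operator.

For $\exists q.\ \phi$, define
\[
\Gamma_\exists(T)=C_q\big(\nu_\Gamma(C_q(T))\big).
\]
This is a monotone $\Pi^2_1$ operator by Lemma~\ref{lem:gfp} and (A1). If a $\set q$-variant $T'$ of $T$ satisfies $T'\subseteq\Gamma(T')$, then $T'\subseteq\nu_\Gamma(C_q(T))$, and therefore $T\subseteq C_q(T')\subseteq\Gamma_\exists(T)$. Conversely, let $\emptyset\neq T\subseteq\Gamma_\exists(T)$ and let $T'=\nu_\Gamma(C_q(T))$. Then $T'\subseteq C_q(T)$ and $T\subseteq C_q(T')$, so $T'$ is a $\set q$-variant of $T$. It is a model of $\phi$, since $T'\subseteq\Gamma(T')$.

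For $\forall q.\ \phi$, let $t\in\Gamma_\forall(T)$ if
\[
\text{for all }T'\text{ with }T\subseteq C_q(T')\text{ and all }t'\in T'\text{ with }t'\sim_qt\text{, we have }t'\in\Gamma(T').
\]
This relation is $\Pi^2_1$. It is monotone in $T$, as enlarging $T$ leaves fewer sets $T'$ to consider. Assume $\emptyset\neq T\subseteq\Gamma_\forall(T)$, and let $T'$ be a $\set q$-variant of $T$. Then $T\subseteq C_q(T')$, and every $t'\in T'$ satisfies $t'\sim_qt$ for some $t\in T$. Thus, $T'\subseteq\Gamma(T')$, i.e., $T'\models\phi$. Conversely, assume $T\models\forall q.\ \phi$, let $t\in T$, and let $T'$ and $t'$ be as in the definition of $\Gamma_\forall$. By~\eqref{eq:cut}, $T''=T'\cap C_q(T)$ is a $\set q$-variant of $T$, and it contains $t'$. Hence, $t'\in\Gamma(T'')\subseteq\Gamma(T')$. This shows $T\subseteq\Gamma_\forall(T)$.
\end{proof}

\subsection{Expressiveness and Complexity of Trace Prefixes}

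Say that $w\in\set{\exists,\forall}^+$ \emph{alternates late} if both $\exists$ and $\forall$ occur after its first letter. The remaining prefixes are $\forall$, $\exists$, and those in $\forall\forall^+$, $\exists\exists^+$, $\forall\exists^+$, and $\exists\forall^+$. Combining the previous two subsections yields the middle column of Table~\ref{tab:results}.

\begin{theorem}
\label{thm:expr}
Let $w\in\set{\exists,\forall}^+$.
\begin{enumerate}
\item If $w=\forall$, then $\class(w)$ consists of the hyperproperties $\set{T\neq\emptyset\mid T\subseteq L}$ with $\omega$-regular $L$. If $w=\exists$, it consists of their complements.
\item If $w\in\exists\exists^+$, then $\class(w)$ consists of the upward closed $\Pi^2_1$ hyperproperties. If $w\in\forall\forall^+$, it consists of their complements.
\item If $w\in\forall\exists^+$, then $\class(w)$ consists of the myopic hyperproperties. If $w\in\exists\forall^+$, it consists of their complements.
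\item If $w$ alternates late, then $\class(w)$ consists of all hyperproperties definable in third-order arithmetic. In particular, every $\hqp$ sentence is equivalent to one with trace prefix $w$.
\end{enumerate}
All translations are effective.
\end{theorem}

\begin{proof}
The claims about complements follow by duality. If $\phi$ defines $H$ over $P\subseteq\ap$, then $H$ consists of the models of $\phi$ that are contained in $\TT_P\subseteq\TT_\ap$. All listed classes are preserved by this restriction (intersect $L$ or $\Gamma(T)$ with $\TT_P$). So, we may assume $P=\ap$ for the upper bounds.

1. Propositional quantifiers behind the only trace quantifier have no effect. For quantifier-free $\psi$, the models of $\forall\pi.\ \psi$ are the nonempty subsets of an $\omega$-regular language. Now, some $\set q$-variant of $T$ is contained in $L$ if and only if $T\subseteq C_q(L)$. All of them are contained in $L$ if and only if $T\subseteq\TT_\ap\setminus C_q(\TT_\ap\setminus L)$. Both operations effectively preserve $\omega$-regularity. Conversely, given a B\"uchi automaton for $L$, take $\exists\bar q.\ \forall\pi.\ \psi$ with one proposition per state, where $\psi$ uses $\X$, $\F$, and $\G$ to state that these propositions spell out an accepting run on $\pi$.

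2. Lemma~\ref{lem:upward} gives the upper bound. The converse follows from Lemma~\ref{lem:sigma}(1), duality, and padding.

3. This follows from Lemma~\ref{lem:collapse}, Lemma~\ref{lem:myopic-lb}, and padding.

4. The semantics of every sentence can be written down in third-order arithmetic. Conversely, $w$ has one of $\forall\forall\exists$, $\forall\exists\forall$, $\exists\exists\forall$, and $\exists\forall\exists$ as a subsequence. Every definable hyperproperty is both $\Sigma^2_n$ and $\Pi^2_n$ for large enough $n$, so Theorem~\ref{thm:levels} and padding apply.
\end{proof}

\begin{figure}[h]
\centering
\begin{tikzpicture}[thick,yscale=.7]
\node (a) at (0,1) {$\class(\forall)$};
\node (e) at (0,-1) {$\class(\exists)$};
\node (aa) at (3,1) {$\class(\forall\forall)$};
\node (ee) at (3,-1) {$\class(\exists\exists)$};
\node (ea) at (6,1) {$\class(\exists\forall)$};
\node (ae) at (6,-1) {$\class(\forall\exists)$};
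\node (top) at (9,0) {$\class(\forall\forall\exists)$};
\foreach \s/\t in {a/aa,aa/ea,e/ee,ee/ae,a/ae,e/ea,ea/top,ae/top}
  \draw[->] (\s) -- (\t);
\end{tikzpicture}
\caption{The seven levels of expressiveness. Arrows are strict inclusions.}
\label{fig:classes}
\end{figure}

\begin{corollary}
\label{cor:seven}
There are exactly seven classes $\class(w)$, and the inclusions between them are exactly those generated by Figure~\ref{fig:classes}. Every sentence whose trace prefix does not alternate late is equivalent to one with at most four blocks of propositional quantifiers followed by at most two trace quantifiers.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:expr}, every $\class(w)$ appears in the figure. The inclusions follow by padding, using $\class(\exists\forall\forall)=\class(\exists\forall)$ and $\class(\forall\exists\exists)=\class(\forall\exists)$. The models of $\forall\pi.\ p_\pi$ are not upward closed, so $\class(\forall)\not\subseteq\class(\exists\exists)$. The models of $\forall\pi.\ \forall\pi'.\ p_\pi\leftrightarrow p_{\pi'}$ are not closed under unions, so $\class(\forall\forall)\not\subseteq\class(\forall\exists)$. Any further inclusion would contradict one of these two facts or their duals. The last claim is read off from the sentences used in the proof of Theorem~\ref{thm:expr}.
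\end{proof}

It remains to establish the last column of Table~\ref{tab:results}.

\begin{theorem}
\label{thm:complexity}
For $\hqp$ sentences with a fixed trace prefix $w$, each of satisfiability, finite-state satisfiability, and model-checking is
\begin{enumerate}
\item decidable, if $w\in\set{\exists,\forall}$,
\item $\Pi^2_1$-complete, if $w\in\exists\exists^+\cup\forall\exists^+$,
\item $\Sigma^2_1$-complete, if $w\in\forall\forall^+\cup\exists\forall^+$, and
\item equivalent to truth in third-order arithmetic, if $w$ alternates late.
\end{enumerate}
The lower bounds for model-checking hold for every fixed transition system.
\end{theorem}

\begin{proof}
In the first case, we compute an $\omega$-regular $L$ such that the sentence expresses $T\subseteq L$ or $T\cap L\neq\emptyset$. Both conditions are decidable for $T=\traces(\tsys)$. Both satisfiability problems amount to $L\neq\emptyset$, since a nonempty $\omega$-regular language contains an ultimately periodic trace.

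For the lower bounds, let $\sigma$ be a $\Pi^2_1$ sentence, a $\Sigma^2_1$ sentence, or any sentence of third-order arithmetic, according to the case. Let $H_\sigma$ contain all nonempty subsets of $\TT_{\set p}$ if $\sigma$ is true, and none otherwise. It is defined by the formula ``$T\neq\emptyset$ and $\sigma$'', and it is upward and downward closed. If $\sigma$ is $\Pi^2_1$, then $H_\sigma$ is myopic via the constant operator $\Gamma(T)=\set{t\mid\sigma}$. If $\sigma$ is $\Sigma^2_1$, then its complement $H_{\neg\sigma}$ is myopic. Thus, in each case, Theorem~\ref{thm:expr} lets us compute a sentence with trace prefix $w$ that defines $H_\sigma$. This sentence holds in every nonempty set of traces if $\sigma$ is true, and in none otherwise. So, we have a reduction to all three problems, for any choice of the transition system.

For the upper bounds, Theorem~\ref{thm:expr} turns a sentence $\phi$ into a formula $\theta(T)$ of the relevant class that defines its models. The set $\traces(\tsys)$ is analytically definable from a number encoding $\tsys$. By (A1), the statements ``$\theta(\traces(\tsys))$'' for a given $\tsys$ and ``$\theta(\traces(\tsys))$ for some $\tsys$'' belong to the same class. With (A2), this settles model-checking and finite-state satisfiability.

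For satisfiability, the statement $\exists T.\ \theta(T)$ would be too complex in the second case. Instead, let $\bar p$ list $\ap$. The $\ap$-variants of a nonempty set are all the nonempty sets of traces. Hence, $\phi$ is satisfiable if and only if a one-vertex transition system satisfies $\exists\bar p.\ \phi$. This sentence has the same trace prefix as $\phi$, so satisfiability reduces to model-checking.
\end{proof}

\section{Second-order HyperLTL}
\label{sec:so}

We now turn to the resources that a translation into $\sohyltl$ needs.

\subsection{Syntax and Semantics}

A $\sohyltl$ formula~\cite{BFFM23} is a sequence of set quantifiers $\exists X$, $\forall X$ and trace quantifiers $\exists\pi\in X$, $\forall\pi\in X$, followed by an LTL formula over atoms $p_\pi$. Set quantifiers range over all subsets of $\TT_\ap$, and trace quantifiers range over the current value of their set variable. In a sentence, the only variables that may be free are $X_a$, denoting $\TT_\ap$, and $X_d$, denoting the model. A variable may be quantified repeatedly.

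We use the following result of Regaud and Zimmermann~\cite[Lemma~4]{RZ24}: every $\hqp$ sentence has the same models as some $\sohyltl$ sentence. The set quantifiers in their translation bind only two different variables.

\subsection{Trace Quantifiers and Set Variables}

Both restrictions that we consider confine the logic to a fixed level of the hierarchy.

\begin{lemma}
\label{lem:so}
Let $H$ be the set of models of a $\sohyltl$ sentence $\phi$.
\begin{enumerate}
\item If $\phi$ has at most $2n+1$ trace quantifiers, where $n\ge1$, then $H$ is $\Sigma^2_n$ or $\Pi^2_n$.
\item If all set quantifiers of $\phi$ bind the same variable, then $H$ is both $\Sigma^2_2$ and $\Pi^2_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Rename the bound set variables so that they differ from each other and from $X_a$ and $X_d$. If no universal trace quantifier ranges over $X$, then truth in the scope of $X$ is preserved when $X$ is enlarged. So, $\exists X$ can be instantiated by $\TT_\ap$ and $\forall X$ by $\emptyset$. If no existential trace quantifier ranges over $X$, the opposite instantiations work. Every remaining quantified set is the range of at least two trace quantifiers, so at most $n$ remain. The semantics is then a formula with at most $n$ type~2 quantifiers, interleaved with type~1 quantifiers that have analytical guards. The claim follows from (A1).

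2. Let $X$ be the quantified variable, and let $\phi_1,\ldots,\phi_\ell$ be the subformulas that start with a set quantifier, from the outside in. If $\ell=0$, then $H$ is analytical. Otherwise, note that $X$ is not free in $\phi_i$ and that no other set variable is ever reassigned. So, given the model $T$, the formula $\phi_i$ defines a relation $R_i$ on the values of its free trace variables. These relations are uniquely determined by equivalences
\[
\forall\bar t.\ \big(R_i(\bar t)\leftrightarrow\mathsf Q_iX.\ \theta_i(\bar t,X,T,R_{i+1})\big)
\]
with analytical $\theta_i$, where the last argument is absent for $i=\ell$. Furthermore, $T\models\phi$ is an analytical condition $\theta_0(T,R_1)$. By (A1), each equivalence is a conjunction of a $\Sigma^2_1$ and a $\Pi^2_1$ formula. Thus, the statement that there are $R_1,\ldots,R_\ell$ satisfying the equivalences and $\theta_0$ is a $\Sigma^2_2$ definition of $H$. The same argument applies to the dual sentence, so $H$ is also $\Pi^2_2$.
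\end{proof}

\begin{theorem}
\label{thm:so}
For every $k$, there is a $\hqp$ sentence with trace prefix $\forall\forall\exists$ such that every equivalent $\sohyltl$ sentence has more than $k$ trace quantifiers and quantifies at least two different set variables. In particular, bounding the number of trace quantifiers, or allowing only one quantified set variable, strictly reduces the expressiveness of $\sohyltl$.
\end{theorem}

\begin{proof}
Let $n=\max\set{k,2}$. By (A2), there is a $\Sigma^2_{n+1}$ set $A\subseteq\nats$ that is neither $\Sigma^2_n$ nor $\Pi^2_n$. Let $t_i=\emptyset^i\set p\emptyset^\omega$. By Theorem~\ref{thm:expr}, a sentence $\phi$ with trace prefix $\forall\forall\exists$ defines $\set{\set{t_i}\mid i\in A}$. Then $A=\set{i\mid\set{t_i}\models\phi}$. By Lemma~\ref{lem:so} and (A1), an equivalent $\sohyltl$ sentence obeying one of the two restrictions would place $A$ in $\Sigma^2_n$ or $\Pi^2_n$. On the other hand, $\phi$ is equivalent to some $\sohyltl$ sentence by~\cite[Lemma~4]{RZ24}.
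\end{proof}

\section{Conclusion}

We classified the trace prefixes of $\hqp$, with unrestricted propositional quantification, by expressiveness and by the complexity of satisfiability, finite-state satisfiability, and model-checking. The equivalences with $\sohyltl$ and with third-order arithmetic established in~\cite{RZ24} hold with three trace quantifiers. With two, propositional alternation collapses and the problems are $\Sigma^2_1$- or $\Pi^2_1$-complete, and with one they are decidable. For $\sohyltl$, two set variables are optimal and no fixed number of trace quantifiers suffices.

We leave open whether every union closed $\Pi^2_1$ hyperproperty is myopic, and hence definable with trace prefix $\forall\exists$. The corresponding statement for existential second-order logic is true~\cite{HW19}.

\end{document}
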